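# A One-Step Proof That Attribute-Matched Triangle Weights Widen the PageRank Gap in the Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Personalized PageRank (PPR) is a standard way to search for a community from a seed node. Suppose, for example, that the seed belongs to a group of database researchers, and that a neighboring group also has some members who work on databases. The attribute alone cannot tell these outsiders from the seed's group, so we want the ranking to do so. A natural measure of its success is the ***PageRank gap***: the average score in the seed's group minus the average score of the outsiders who have the attribute.

Niu [9] weights each edge by the number of triangles through it whose nodes all have the attribute. The main theorem of that paper, Theorem 7.1, says that this weighting widens the gap with high probability in a planted partition model. The model has two equal clusters and fixed edge probabilities $p_{in}>p_{out}>0$.

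The proof in [9] follows the random walk step by step. After concentrating degrees and triangle counts, it controls the $k$-step landing probabilities by induction up to a horizon $K$, with an error factor that grows with $k$. It then solves two recurrences, compares their solutions for each $k$, and sums over $k$.

However, a single step of the walk suffices. The gap is a multiple of the inner product of the PPR vector with one function $f$, and a pointwise bound on the effect of one step on $f$ can be inserted directly into the PPR equation. With $p=p_{in}/p_{out}>1$, the theorem then reduces to
$$p^2+3<(p+1)^2 .$$

Our contributions, all for the model of [9] with fixed parameters, are as follows:

- We prove Theorem 7.1 of [9] without landing probabilities, induction, truncation or recurrences. The only outside result we use is Hoeffding's inequality.
- The same proof covers all seeds in the target cluster simultaneously. It gives an explicit asymptotic margin that depends only on $p$ and the teleportation probability.
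- The theorem in [9] is stated with the whole graph as the baseline, while its closing computation uses the subgraph induced by the nodes with the attribute. We prove the inequality for both baselines.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 summarizes the argument. Section 5 contains the proofs.

## 2 RELATED WORK

**PageRank on Block Models.** Earlier analyses take two main routes.

1) Landing probabilities: Kloumann, Ugander and Kleinberg [7] show that these concentrate around the solution of a recurrence. They identify the factor $(p-1)/(p+1)$ by which the difference between two equal clusters decays at each step. The proof in [9] is of this type.

2) Expected matrices: Avrachenkov et al. [2] use spectral estimates to replace the transition matrix by its mean-field version, for spread-out seed distributions. They then solve the PPR equation along the partition vector. Their Corollary 2 contains the limit that our Step 1 obtains directly. Chen, Zhang and Rohe [4] reduce the population PPR vector to a PPR vector on the blocks and prove entrywise concentration. Our Theorem 5.3 uses a two-block reduction of this kind.

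These results concern graphs with independent edges. Triangle weights are dependent, so the results do not apply directly to the weighted graph.

**Edge Weighting.** The closest precursor of our weighted calculation is Lemma 1 of Tsourakakis, Pachocki and Mitzenmacher [11]. It shows that, in a planted partition with equal clusters, triangle weights make one step of the walk more likely to stay in its cluster. When all nodes have the attribute, our one-step calculation and our final inequality reduce to theirs. That lemma treats neither PPR nor the unequal class sizes that attributes create. Back de Luca, Fountoulakis and Yang [3] analyze label-based weights for flow diffusion. Niu et al. [10] develop label-aware motif weights for local clustering; we did not have access to that text, and our comparisons are with [9].

**Drift Inequalities.** Averaging a one-step inequality against a stationary distribution is a classical Markov chain technique [8]. Bounds on the PPR mass that escapes a set appear in Andersen, Chung and Lang [1]. What we add is the observation that the function defining the gap satisfies such an inequality, with the constant from the equal-size case of [11].

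## 3 PROBLEM DEFINITION

Throughout, we fix
$$0<p_{out}<p_{in}\le 1,\qquad 0<p_m\le 1,\qquad 0<\alpha\le 1,\qquad 0<c<1,$$
and put $p=p_{in}/p_{out}$. The proof in [9] likewise takes fixed parameters with $p>1$ and $0<\alpha<1$. The condition $p_m>0$ is needed for the gap to be defined.

**Definition 3.1.** A graph $G\sim P_G(N,p_{in},p_{out},p_m)$ has two clusters $C_0,C_1$ of $N$ nodes each. Edges appear with probability $p_{in}$ inside a cluster and $p_{out}$ across clusters. Every node of $C_0$ is *matched*, meaning that it has the query attribute. Each node of $C_1$ is matched with probability $p_m$. All these choices are independent. We split $C_1$ into its matched part $C_{1+}$ and its unmatched part $C_{1-}$, and call $C_0,C_{1+},C_{1-}$ the *classes*.

**Definition 3.2.** Let $M$ be the adjacency matrix of $G$. For distinct matched nodes $u,v$, let $\Lambda_{uv}$ be the number of their matched common neighbors. For all other pairs let $\Lambda_{uv}=0$. As in equation (5) of [9], the graph $G_{AS}$ has weights
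$$M^{AS}_{uv}=(1-\alpha)M_{uv}+\alpha\Lambda_{uv}M_{uv}.$$

**Definition 3.3.** Let $W$ be the transition matrix of a weighted graph, obtained by dividing each row of weights by its sum. At an isolated node the walk stays put. The *PPR vector* with seed $s$ is the probability vector satisfying
$$\pi=c\chi_s+(1-c)\pi W,$$
where $\chi_s$ is the indicator vector of $s$. We write $\pi(C)$ for the average of $\pi$ over $C$. The *gap* is $\Delta=\pi(C_0)-\pi(C_{1+})$.

We use $W,\pi,\Delta$ on $G$ and $W_{AS},\pi_{AS},\Delta_{AS}$ on $G_{AS}$. Since PPR is linear in the seed vector, our results for all seeds in $C_0$ also hold for all seed distributions on $C_0$.

On any graph, taking the inner product of the PPR equation with a function $g$ gives
$$\langle\pi,g\rangle=c\,g(s)+(1-c)\langle\pi,Wg\rangle. \tag{1}$$
Here $Wg(u)$ is the weighted average of $g$ over the neighbors of $u$. Because $\pi$ is a probability vector, a uniform error $\varepsilon$ in $Wg$ changes $\langle\pi,Wg\rangle$ by at most $\varepsilon$, however $\pi$ depends on the graph.

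## 4 CONCLUSION

Identity (1) turns a one-step factor $t$ into a normalized gap $N\Delta$ of size
$$F(t)=\frac{c}{1-(1-c)t}.$$
This is the solution of $x=c+(1-c)tx$, and it is strictly increasing for $t\in[0,1]$. The two factors that occur are
$$\theta=\frac{p-1}{p+1}=\frac{p^2-1}{(p+1)^2}\;<\;\frac{p^2-1}{p^2+3}=\theta_{AS}. \tag{2}$$
The next section shows that, with high probability and up to $O(N^{-1/3})$, the normalized gap equals $F(\theta)$ on $G$ and is at least $F(\theta_{AS})$ on $G_{AS}$. We do not address the separate claim about conductance that [9] states without proof as Theorem 7.4.

## 5 PROOFS

**Theorem 5.1** (Theorem 7.1 of [9]). *Fix the parameters as in Section 3, and let $\delta>0$. For all sufficiently large $N$, with probability at least $1-\delta$, every seed $s\in C_0$ satisfies*
$$\pi_{AS}(C_0)-\pi_{AS}(C_{1+})>\pi(C_0)-\pi(C_{1+}).$$

The proof needs one routine lemma, on the same degree and common-neighbor counts that [9] starts from. We write $x\approx y$ for $|x-y|=O(N^{-1/3})$, and $x\gtrsim y$ for $x\ge y-O(N^{-1/3})$. Implied constants depend only on the fixed parameters.

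Let $m=|C_{1+}|/N$. For a class $C_j$, let $q_j(u)=p_{in}$ if $C_j$ lies in the cluster of $u$, and $q_j(u)=p_{out}$ otherwise.

**Lemma 5.2.** *With probability $1-O(N^2e^{-N^{1/3}})$, we have $m\approx p_m$ and*
$$\frac1N\sum_{w\in C_j}M_{uw}\approx\frac{|C_j|}{N}\,q_j(u),\qquad 
\frac{\Lambda_{uv}}N\approx\sum_{i\in\{0,1+\}}\frac{|C_i|}{N}\,q_i(u)q_i(v).$$
*The first estimate holds for all nodes $u$ and classes $C_j$, and the second for all distinct matched nodes $u,v$.*

*Proof.* By Hoeffding's inequality [6], a sum of at most $2N$ independent indicators differs from its mean by more than $t$ with probability at most $2e^{-t^2/N}$. The count $|C_{1+}|$ is such a sum. Given the attributes, so are $\sum_{w\in C_j}M_{uw}$ and $\Lambda_{uv}=\sum_w M_{uw}M_{vw}$, where the last sum is over matched $w\ne u,v$. Their conditional means, divided by $N$, are within $2/N$ of the stated values. Take $t=N^{2/3}$ and a union bound over the $O(N^2)$ counts. □

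The rest of the argument is deterministic.

*Proof of Theorem 5.1.* Take $N$ large and work on the event of Lemma 5.2. Define the bounded function
$$f=\begin{cases}1&\text{on }C_0,\\ -1/m&\text{on }C_{1+},\\ 0&\text{on }C_{1-}.\end{cases}$$
Then $f(s)=1$, $N\Delta=\langle\pi,f\rangle$ and $N\Delta_{AS}=\langle\pi_{AS},f\rangle$.

*Step 1: the gap on $G$.* Let $\sigma$ equal $1$ on $C_0$ and $-1$ on $C_1$. Both $f$ and $\sigma$ are constant on each class, and both sum to $N$ over $C_0$ and to $-N$ over $C_1$. The degree estimates therefore give
$$Wf\approx W\sigma\approx\frac{p_{in}-p_{out}}{p_{in}+p_{out}}\,\sigma=\theta\sigma$$
at every node. By (1), both $\langle\pi,f\rangle$ and $\langle\pi,\sigma\rangle$ are $\approx c+(1-c)\theta\langle\pi,\sigma\rangle$. Hence
$$N\Delta\approx\langle\pi,\sigma\rangle\approx F(\theta). \tag{3}$$

*Step 2: one step on $G_{AS}$.* Let $u$ be matched. Let its class have $n$ nodes and the other matched class have $rn$ nodes. Thus $r=m$ if $u\in C_0$ and $r=1/m$ if $u\in C_{1+}$. In either case, $f$ equals $-f(u)/r$ on the other matched class.

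Multiply the degree and common-neighbor estimates of Lemma 5.2. Up to $O(N^{5/3})$, the total weights from $u$ to its own class and to the other matched class are respectively
$$\alpha\cdot np_{in}\cdot n(p_{in}^2+rp_{out}^2)\qquad\text{and}\qquad \alpha\cdot rnp_{out}\cdot n(1+r)p_{in}p_{out}.$$
Both have order $N^2$, and they are in the ratio
$$(p^2+r)\;:\;r(1+r). \tag{4}$$
The terms $(1-\alpha)M_{uv}$, which include all weight from $u$ to $C_{1-}$, total at most $2N$. Therefore
$$W_{AS}f(u)\approx\frac{(p^2+r)-(1+r)}{(p^2+r)+r(1+r)}\,f(u)
=\frac{p^2-1}{p^2+2r+r^2}\,f(u)\;\ge\;\theta_{AS}f(u). \tag{5}$$
The last inequality holds because $r\le1$ where $f$ is positive, and $r\ge1$ where $f$ is negative.

*Step 3: the gap on $G_{AS}$.* Let $z$ be the total $\pi_{AS}$-mass of $C_{1-}$. By Step 2, the walk moves from a matched node into $C_{1-}$ with probability $O(1/N)$. Applying (1) to the indicator of $C_{1-}$ gives $z\le(1-c)(z+O(1/N))$, so $z\approx0$.

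Thus (5) holds outside a set of negligible mass, and (1) gives
$$N\Delta_{AS}\gtrsim c+(1-c)\theta_{AS}\,N\Delta_{AS},\qquad\text{that is,}\qquad N\Delta_{AS}\gtrsim F(\theta_{AS}).$$
Together with (3), this yields
$$N(\Delta_{AS}-\Delta)\gtrsim F(\theta_{AS})-F(\theta). \tag{6}$$
The right side is a positive constant by (2), which proves the theorem. □

When $p_m=1$, we have $r=1$ and the inequality in (5) is an equality. So the margin in (6) is the largest one that is valid for every $p_m$.

We now turn to the second baseline. The closing computation of [9] uses $p/(p+p_m)$ as the unweighted probability of staying in $C_0$. This is the limiting value for the subgraph $G_+$ induced by the matched nodes. Let $\Delta_+$ be the gap on $G_+$. Identity (1) settles this version as well.

**Theorem 5.3.** *Fix the parameters as in Section 3, and let $\delta>0$. For all sufficiently large $N$, with probability at least $1-\delta$, every seed $s\in C_0$ satisfies $\Delta_{AS}>\Delta_+$.*

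*Proof.* Work on the event of Lemma 5.2. Put
$$A=p+p_m,\qquad B=1+pp_m,\qquad h=2p_m(p-1).$$
Then $A-B=(p-1)(1-p_m)\ge0$ and $0<h<B^2$.

On each of $G_+$ and $G_{AS}$, a step from $C_0$ enters $C_{1+}$ with probability $\approx a$, and a step from $C_{1+}$ leaves it with probability $\approx b$. By Lemma 5.2 and (4), the constants are
$$a_+=\frac{p_m}{A},\quad b_+=\frac1B,\qquad 
a_{AS}=\frac{p_m(1+p_m)}{A^2-h},\quad b_{AS}=\frac{1+p_m}{B^2-h}.$$

Let $y$ be the total PPR mass of $C_{1+}$. On both graphs the unmatched mass is $\approx0$, so the normalized gap is $\approx1-(1+1/p_m)y$. Applying (1) to the indicator of $C_{1+}$ gives
$$y\approx(1-c)\big(a(1-y)+(1-b)y\big),\qquad\text{so}\qquad 
y\approx\Big(1+\frac{c}{1-c}\cdot\frac1a+\frac ba\Big)^{-1}.$$
Finally,
$$\frac1{a_{AS}}-\frac1{a_+}=\frac{(p-1)(p-p_m)}{p_m(1+p_m)}>0,\qquad 
\frac{b_{AS}}{a_{AS}}=\frac{A^2-h}{p_m(B^2-h)}\ge\frac{A^2}{p_mB^2}\ge\frac{A}{p_mB}=\frac{b_+}{a_+}.$$
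The limiting value of $y$ is therefore strictly smaller on $G_{AS}$, and the gap there is larger for all large $N$. □

Apart from the model, which is a two-block stochastic block model [5] with attributes, both proofs use only Lemma 5.2 and identity (1).
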